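\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\noise}{\boldsymbol{\epsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Sz}{\mathcal{S}}
\newcommand{\fz}{f^{\textup{ZEI}}}
\newcommand{\fcv}{f^{\textup{CV}}}
\newcommand{\MSE}{\textup{MSE}}
\newcommand{\MMSE}{\textup{MMSE}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Zero expected increments: UNSURE and the price of an unknown noise distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

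\begin{abstract}
UNSURE learns to remove Gaussian noise of unknown level by requiring the expected divergence of the denoiser to vanish. Its error is a geometric series in the minimum mean squared error (MMSE). We ask what remains of this theory when the whole noise distribution is unknown. Replacing the divergence by finite differences of every step size gives a loss that is unbiased for all centered additive iid noise of finite variance. We characterize its minimizer by a Tweedie-type formula. For smooth noise, we expand its error to all orders, uniformly over dimensions and distributions of bounded images: the geometric series of UNSURE becomes the geometric series of an operator. We then compare this estimator with every other way of learning from noisy data. It matches supervised learning to first order whenever the noise has a positive density, and for all other noise no method can do so uniformly. Its worst-case excess error is of order $\MMSE^2$ for Gaussian, Laplace or Student noise, and of order $\MMSE^{3/2}$ for a class of densities with jumps. These rates are minimax optimal.
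\end{abstract}

\section{Introduction}
A denoiser trained on noisy images alone must be prevented from copying its input, and the right way to prevent this depends on what is known about the noise. For Gaussian noise of known level, Stein's unbiased risk estimate (SURE) recovers the supervised solution \citep{stein}. If we only know that the noise is centered and independent across pixels, cross-validation hides each pixel from its own estimate \citep{n2v,n2s}, which can multiply the error by a large factor.

\citet{unsure} found a point between these extremes. Their UNSURE estimator handles Gaussian noise of unknown level, and its error exceeds the MMSE only at second order. However, it relies on the Gaussian shape of the noise, and it can lose several dB under Laplace or log-gamma noise \citep{l2r}. This suggests a question: \emph{if the shape of the noise is unknown as well as its level, is the price still of second order?} A single constraint must now be replaced by infinitely many, and one might expect them to leave only the cross-validation estimators. We show that they leave much more.

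Our contributions are as follows.
\begin{enumerate}
\item We define a class of denoisers, using only the distribution of the noisy data, on which measurement consistency is an unbiased loss for every centered additive iid noise of finite variance. We characterize its best element (Proposition~\ref{prop:unbiased} and Theorem~\ref{thm:solution}).
\item For smooth noise, we compute the error of this estimator to all orders in the MMSE, assuming only that the images are bounded (Theorem~\ref{thm:series}).
\item We determine exactly which noise distributions allow supervised performance to be matched to first order without a noise model. For large classes of smooth and rough densities, we find the minimax order of the excess error and show that the same estimator attains it (Theorem~\ref{thm:minimax}).
\end{enumerate}

\subsection{Related Work}

\paragraph{SURE and Divergence Constraints}
Tweedie-type formulas and unbiased risk estimates exist for many \emph{known} non-Gaussian distributions \citep{raphan}. For infinitely divisible noise they involve finite differences \citep{averkamp}. UNSURE treats noise families with finitely many unknown parameters, and \citet{herbreteau} design networks whose divergence vanishes at every input. We borrow from UNSURE the idea of imposing constraints in expectation.

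\paragraph{Learning Without a Noise Model}
The closest method is Learning to Recorrupt \citep{l2r}, which makes the denoiser uncorrelated with every synthetic perturbation in a learned family. Our constraints are limits of such constraints for very sparse perturbations. Those authors obtain strong empirical results. They also show equivalence with a constrained supervised problem on recorrupted images, provided that the family contains a perturbation compatible with the true noise. Other methods fit a noise model together with a blind-spot or masked network \citep{laine,ollion}. We are not aware of bounds on the gap to the MMSE for any of these methods when the noise distribution is unknown.

\paragraph{Blind Deconvolution}
\citet{gassiat} prove that the signal distribution is identifiable without knowledge of the noise, under a dependence condition between blocks of coordinates. Our upper bounds need no identifiability, and our lower bounds come from models where it fails.

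\paragraph{Unbiased Estimation}
Our constraint says that the residual of the denoiser is, up to a constant, an unbiased estimator of a shift applied to a random pixel. In this language, UNSURE attains the Cram\'er--Rao bound, cross-validation is the equivariant estimator of \citet{pitman}, and we study a locally best unbiased estimator in the spirit of \citet{barankin}; see \citet{bondesson} for location families. The proofs use alternating conditional expectations \citep{breiman}, iterated bias correction \citep[e.g.,][]{dhaene}, the deconvolution series of \citet{vancittert}, and Hellinger moduli of location families \citep{ibragimov}.

\section{UNSURE and Cross-Validation}
We observe
\[
\y=\x+\noise,
\]
where $\x\in[0,1]^n$ has an arbitrary distribution. The entries of $\noise$ are iid and independent of $\x$. Their law $\mu$ is unknown, with mean zero and variance $\sigma^2\in(0,\infty)$. We also write $\mu$ for its density when there is one, $\mu_t$ for its translate by $t$, and $\hat\mu$ for its characteristic function. We set $\MSE(f)=\frac1n\E\|f(\y)-\x\|^2$. Its minimum, $\MMSE$, is attained by $f^*(\y)=\E\{\x|\y\}$.

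For Gaussian noise, UNSURE minimizes $\E\|f(\y)-\y\|^2$ under the zero expected divergence (ZED) constraint $\E\dv f(\y)=0$. \citet[Propositions 1 and 2]{unsure} show that
\begin{equation}\label{eq:zed}
f^{\textup{ZED}}(\y)=\y+\hat\eta\,\nabla\log p_{\y}(\y),
\qquad
\MSE(f^{\textup{ZED}})=\sigma^2\sum_{j\ge1}\Big(\frac{\MMSE}{\sigma^2}\Big)^j,
\end{equation}
where $p_{\y}$ is the distribution of $\y$ and $\hat\eta=n/\E\|\nabla\log p_{\y}(\y)\|^2$.

It is convenient to look at one random pixel. Draw $i$ uniformly from $\{1,\dots,n\}$, write $(x,y,\epsilon)=(x_i,y_i,\epsilon_i)$, and call $w=(i,\y_{-i})$ the \emph{context}. Then $\epsilon$ is independent of $(w,x)$. A denoiser is a scalar function $f(w,y)=f_i(\y)$, and $\MSE(f)=\|f-x\|_2^2$, where $\|\cdot\|_2$ is the $L^2$ norm of a random variable. The cross-validation estimator is $\fcv=b(w):=\E\{x|w\}$. We write
\[
d=x-b(w),\qquad z=y-b(w)=d+\epsilon,\qquad v_w=\E\{d^2|w\},\qquad c=\E v_w=\MSE(\fcv).
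\]
Given $w$, the variable $d$ is centered and lies in an interval of length one.

\section{Zero Expected Increments}
For $t\neq0$, define the divergence with step $t$ by
\[
\dv_tf(\y)=\frac1t\sum_{i=1}^n\big(f_i(\y+t\boldsymbol e_i)-f_i(\y)\big).
\]
Call $f$ \emph{clipped} if it is bounded and measurable, each $f_i$ is continuous in $y_i$, and there is a $B$ such that $f_i$ is unchanged when $y_i$ is projected onto $[-B,B]$. Clipped denoisers are dense in $L^2(p_{\y})$. The class of denoisers with \emph{zero expected increments} (ZEI) is\footnote{Some condition at infinity is needed. Take $x=0$ and let $\epsilon$ be a Gaussian plus an independent uniform variable on $\{\pm\frac12\}$. Then $\sin(\pi y)$ has zero expected increments but is correlated with the noise.}
\[
\Sz=\text{closure in }L^2(p_{\y})\text{ of }\{f\text{ clipped}:\ \E\dv_tf(\y)=0\text{ for all }t\ne0\}.
\]
This is a closed linear space, and it contains all square-integrable functions of $w$. We study
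\begin{equation}\tag{ZEI}
\fz=\argmin_{f\in\Sz}\ \E\|f(\y)-\y\|^2,
\end{equation}
which exists, is unique, and depends only on $p_{\y}$.

\begin{proposition}\label{prop:unbiased}
For every noise law $\mu$ and every $f\in\Sz$, the conditional expectation $\E\{f|\epsilon\}$ is constant, and
\[
\E\|f(\y)-\y\|^2=\E\|f(\y)-\x\|^2+n\sigma^2 .
\]
In particular, $\fz$ minimizes the supervised loss over $\Sz$.
\end{proposition}

The next result describes the class and the solution. Its assumption holds if $\mu$ has a finite exponential moment $\E e^{a|\epsilon|}$, $a>0$, or is infinitely divisible.

\begin{theorem}\label{thm:solution}
Assume that $\hat\mu$ does not vanish on a whole interval, and let $\Omega=\{\omega:\E e^{\ii\omega y}\ne0\}$.
\begin{enumerate}
\item[(i)] $\Sz$ is the closed span of the constants and of the real parts of the functions $a(w)e^{\ii\omega y}$, where $\omega\in\Omega$, $a$ is bounded and complex, and $\E[a(w)e^{\ii\omega y}]=0$.
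\item[(ii)] $\fz$ is the only $f\in\Sz$ for which there is a function $\lambda$, with $\lambda(0)=0$, such that
\begin{equation}\label{eq:tweedie}
\E\{(y-f)e^{\ii\omega y}\,|\,w\}=\lambda(\omega)\,\E\{e^{\ii\omega y}\,|\,w\}\qquad\text{for all }\omega\in\Omega .
\end{equation}
\item[(iii)] $\MSE(\fz)<\MSE(\fcv)$ unless $d$ is independent of $w$, in which case $\fz=\fcv$.
\end{enumerate}
\end{theorem}

Equation \eqref{eq:tweedie} is the Fourier form of $f_i=y_i-\lambda(\ii\partial_i)p_{\y}/p_{\y}$. UNSURE corresponds to $\lambda(\omega)=\ii\hat\eta\omega$, and the MMSE estimator to $\lambda=-\ii\hat\mu'/\hat\mu$ \citep{raphan}. Thus the scalar multiplier of UNSURE has become a function.

We turn to the error of $\fz$. Define an operator on $L^2(\mu)$ by
\[
(Mh)(e)=\E\big\{\,h(\epsilon)-\E\{h(\epsilon)|w,y\}\ \big|\ \epsilon=e\,\big\}.
\]
It is self-adjoint, $0\le M\le I$, and $\langle h,Mh\rangle$ is the smallest mean squared error in estimating $h(\epsilon)$ from the noisy image. Let $\iota(e)=e$ and
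\[
a_j=\langle\iota,M^j\iota\rangle\ge0 .
\]
We call $\mu$ \emph{smooth} if it has a positive $C^\infty$ density and $\E\,W_N(\epsilon)<\infty$ for all $N\ge1$, where
\[
W_N(e)=\exp\Big(N\max_{1\le l\le N}\ \sup_{|t|\le N}\big|(\log\mu)^{(l)}(e+t)\big|\Big).
\]
Gaussian, logistic and Student laws are smooth.

\begin{theorem}\label{thm:series}
For every noise law, $\MSE(\fz)\ge\sum_{j\ge1}a_j$. If $\mu$ is smooth, then for every $k\ge1$,
\begin{equation}\label{eq:series}
0\le\MSE(\fz)-\sum_{j=1}^ka_j\le C_{\mu,k}\,\MMSE^{\,k+1},
\end{equation}
where $C_{\mu,k}$ depends neither on $n$ nor on the image distribution.
\end{theorem}

These three results are proved in Appendix~\ref{app:proofs}. They have the following consequences.

\begin{enumerate}
\item Estimating $\epsilon$ is equivalent to estimating $x$, so $a_1=\MMSE$. Next, $M\iota$ is the function $\phi(e)=\E\{f^*-x\,|\,\epsilon=e\}$, which records how much of a noise value $e$ leaks through the supervised denoiser. Hence, for smooth noise,
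\[
\MSE(\fz)=\MMSE+\E\,\phi(\epsilon)^2+O(\MMSE^3).
\]
\item Jensen's inequality for the spectral measure of $M$ gives $a_j\ge\sigma^2(\MMSE/\sigma^2)^j$, with equality if $\phi$ is linear. The series in \eqref{eq:zed} is therefore a term-by-term lower bound.
\item If the noise happens to be Gaussian, the cost of not having assumed so is
\[
\MSE(\fz)-\MSE(f^{\textup{ZED}})=\min_{\beta\in\mathbb R}\E\big(\phi(\epsilon)-\beta\epsilon\big)^2+O(\MMSE^3),
\]
because $\E[\epsilon\,\phi(\epsilon)]=\MMSE$. To second order, we pay only for the nonlinear part of the leak.
\item A simple element of $\Sz$ shows where the gain over cross-validation comes from. By Lemma~\ref{lem:anti} below, $b(w)+a(w)z\in\Sz$ for every bounded real $a$ with $\E a(w)=0$. The best choice makes $1-a(w)$ proportional to $1/(v_w+\sigma^2)$, and its error is $1/\E[(v_w+\sigma^2)^{-1}]-\sigma^2$. It gives positive weight to the center pixel where the context is uninformative, and compensates with negative weights elsewhere.
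\end{enumerate}

\subsection{Beyond Smooth Noise}

\paragraph{Arbitrary noise}
Many images consist mostly of flat regions, where cross-validation is already accurate. For such images there is an explicit bound that needs no regularity of the noise.

\begin{proposition}\label{prop:flat}
Let $\mathcal F$ be any measurable set of contexts, of probability $1-\rho>0$. Let $d_0$ be an independent variable with the law of $d$ given $w\in\mathcal F$, and put
\[
c_0=\E\big[\one_{w\in\mathcal F}\,d^2\big],\qquad
m_1=\E\big[\one_{w\notin\mathcal F}\,(x-\E\{x|w,y+d_0\})^2\big].
\]
Then, for every noise law,
\[
\MSE(\fz)\le m_1+\Big(\sqrt{c_0}+\sqrt{\tfrac{\rho}{1-\rho}\,m_1}\Big)^2 .
\]
\end{proposition}

For small $\rho$ the bound is close to $c_0+m_1$. This is the cross-validation error on the flat pixels plus the supervised error, under the extra noise $d_0$, on the others. For example, if all but $k$ pixels are deterministic, then $\MSE(\fz)\le\MMSE/(1-k/n)$ whatever the noise.

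\paragraph{Comparison with all learning rules}
Could a different method do better? A \emph{learning rule} is any map that assigns a denoiser to each distribution $p_{\y}$. Fix $\mu$ and $0<m\le\frac14$. Let $\mathcal P_m$ be the set of centered laws of variance at most $m$ that are supported in an interval of length one. Let $\mathcal M(\mu,m)$ be the set of all models, with any $n$ and any image distribution, such that
\[
\MMSE\le m\qquad\text{and the noise law is }\mu*\pi\text{ for some }\pi\in\mathcal P_m .
\]
The worst-case excess error of a rule is the supremum of $\MSE-\MMSE$ over $\mathcal M(\mu,m)$. We denote it by $\Delta^{\textup{ZEI}}(m)$ and $\Delta^{\textup{CV}}(m)$ for the two estimators above, and we let $\Delta^\star(m)$ be its infimum over all rules. A competing rule may use $\mu$ and $m$, so it knows the noise up to a small perturbation. The ZEI estimator uses neither.

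For a positive density $\mu$, let $L(e)=\sup\{\mu(e_1)/\mu(e_2):e_1,e_2\in[e-3,e+3]\}$, and define
\[
\chi(t)=\int L(e)^2\,\frac{(\mu(e+t)-\mu(e))^2}{\mu(e)}\,de,
\qquad
H(t)^2=\int\big(\sqrt{\mu_t}-\sqrt\mu\big)^2 .
\]

\begin{theorem}\label{thm:minimax}
The following hold, with limits taken as $m\to0$ and constants depending only on $\mu$.
\begin{enumerate}
\item[(i)] For every $\mu$, $\liminf\Delta^{\textup{CV}}(m)/m>0$.
\item[(ii)] If $\mu$ has an almost everywhere positive density, then $\Delta^{\textup{ZEI}}(m)=o(m)$. For every other $\mu$, $\liminf\Delta^\star(m)/m>0$.
\item[(iii)] If $\mu$ has a positive density and $\chi(t)\le Ct^2$ for $|t|\le1$, then
\[
\frac{m^2}{4(\sigma^2+m)}\le\Delta^\star(m)\le\Delta^{\textup{ZEI}}(m)\le C_\mu m^2 .
\]
\item[(iv)] If $\mu$ has a positive density and $L$ is bounded, then
\[
\Delta^\star(m)\asymp\Delta^{\textup{ZEI}}(m)\asymp m\sup_{|t|\le\sqrt m}H(t)^2 .
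\]
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:flat} is proved in Appendix~\ref{app:proofs}, and Theorem~\ref{thm:minimax} in Appendix~\ref{app:minimax}.

If $D(e)$ is the Lipschitz constant of $\log\mu$ on $[e-3,e+3]$, then $\chi(t)\le t^2\,\E[D(\epsilon)^2e^{14D(\epsilon)}]$ for $|t|\le1$. Thus (iii) covers all smooth laws and also Laplace noise. Part (iv) does not require continuity. For a mixture of a Laplace and a uniform law, the jumps give $H(t)^2\asymp|t|$ near zero, and the price of the unknown noise distribution is $m^{3/2}$.

\section{Method}
The estimator can be approached through Lagrange multipliers or through the architecture.

\paragraph{ZEI via multipliers}
The scalar multiplier of UNSURE is replaced by a finite signed measure $\eta$ on step sizes:
\[
\min_f\max_\eta\ \E\Big[\|f(\y)-\y\|^2+2\int\dv_tf(\y)\,\eta(dt)\Big],\qquad \dv_0:=\dv .
\]
For infinitely divisible noise, the constraints need only hold approximately. In that case there is a positive measure $\eta_\mu$ of mass $\sigma^2$ such that $\E[\noise^\top f(\y)]=\int\E\dv_tf(\y)\,\eta_\mu(dt)$ for all bounded $f$ with bounded continuous derivatives \citep{averkamp}. The bias of the loss in Proposition~\ref{prop:unbiased} is then at most $2\sigma^2\sup_t|\E\dv_tf(\y)|$.

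\paragraph{ZEI via centered Fourier features}
Choose frequencies $\omega_1,\dots,\omega_J\in\Omega$. Let a blind-spot network output a real value $\beta_0(w)$ and complex values $\beta_j(w)$, all bounded, and set
\[
f(w,y)=\beta_0(w)+\mathrm{Re}\sum_{j=1}^J\big(\beta_j(w)-\bar\beta_j\big)e^{\ii\omega_jy},
\qquad
\bar\beta_j=\frac{\E[\beta_j(w)e^{\ii\omega_jy}]}{\E\,e^{\ii\omega_jy}} .
\]
Under the assumption of Theorem~\ref{thm:solution}, these functions belong to $\Sz$, and they are dense in $\Sz$ as the frequencies and coefficient functions vary. The centering uses only noisy data, so training becomes an unconstrained minimization of measurement consistency.

\section{Limitations}
Like the analysis of UNSURE, ours concerns population minimizers. We prove no sample complexity bounds and have not trained networks. The noise must be additive, iid and independent of the image, which excludes Poisson and spatially correlated noise.

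The constants in Theorems~\ref{thm:series} and~\ref{thm:minimax} can be very large when $\sigma$ is small compared with the pixel range. In the worst case no method avoids this: for Gaussian $\mu$, Appendix~\ref{app:minimax} shows that $\liminf\Delta^\star(m)/m^2\ge(e^{1/\sigma^2}-1)/4$. Proposition~\ref{prop:flat} is the more informative bound in that regime.

\section{Conclusion}
The second-order guarantee of UNSURE does not depend on knowing the shape of the noise. Constraining all expected increments gives one estimator that retains it for every smooth noise law, with an error expansion that generalizes the Gaussian one term by term. What limits learning without a noise model is the regularity of the noise. Jumps in its density slow the optimal rate, and without a positive density a first-order loss is unavoidable in the worst case.

\appendix
\section{Proofs}\label{app:proofs}
We write $\E_w$ for integration of $d$ against its conditional law given $w$, with all other variables held fixed. We put $g_w(z)=\E\{d|w,z\}$, chosen with values in the convex hull of the conditional support of $d$. Then $f^*=b(w)+g_w(z)$ and $\MSE(f)=\MMSE+\|f-f^*\|_2^2$. When $\mu$ has a density, the conditional density of $z$ is $p_w=\E_w\mu_d$.

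\begin{proof}[Proof of Proposition~\ref{prop:unbiased}]
Let $f$ be clipped and satisfy the constraints, and put
\begin{equation}\label{eq:F}
F(t)=\E f(w,x+t).
\end{equation}
This function is bounded and continuous, and it is constant on each of $(-\infty,-B-1]$ and $[B,\infty)$. Since $\epsilon$ is independent of $(w,x)$, the constraints say that $\E F(t+\epsilon)=\E f$ for all $t$. Letting $t\to\pm\infty$ shows that $F-\E f$ has compact support.

The Fourier transform of $F-\E f$ is therefore entire. Its product with $\hat\mu(-\omega)$ vanishes, and $\hat\mu\neq0$ near the origin. Hence $F$ is constant, and so is $\E\{f|\epsilon\}=F(\epsilon)$. The last property passes to $L^2$ limits. It gives $\E[(f-x)\epsilon]=0$, and expanding $\|f-x-\epsilon\|_2^2$ finishes the proof.
\end{proof}

All our upper bounds use the following way of constructing elements of $\Sz$. Let $(w',x',d')$ be a copy of $(w,x,d)$ independent of everything else, and let $\E'$ integrate over this copy. Put $s=z+d'=\epsilon+d+d'$.

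\begin{lemma}\label{lem:anti}
If $A(w,w',\cdot)=-A(w',w,\cdot)$ and $\E A(w,w',s)^2<\infty$, then $\E'A(w,w',z+d')\in\Sz$. In particular, if $\E\,u_w(s)^2<\infty$, then
\begin{equation}\label{eq:anti}
(Ku_w)(z)-\bar u(z)\in\Sz,\qquad\text{where}\quad(Ku)(e)=\E'u(e+d'),\quad\bar u(e)=\E'u_{w'}(e+d').
\end{equation}
\end{lemma}

\begin{proof}
The law of $(w,w',s)$ is invariant under exchanging $w$ and $w'$. Suppose first that $A$ is bounded, is continuous in $s$, and vanishes for $s$ outside a fixed compact set. Then $f=\E'A$ is clipped. By antisymmetry, $\E f(w,y+t)=\E A(w,w',s+t)=0$ for every $t$, so $f\in\Sz$.

Finite sums of products $a(w,w')\psi(s)$, with $a$ bounded and $\psi\in C_c(\mathbb R)$, are dense in $L^2$. Antisymmetrization and $\E'$ are both $L^2$ contractions, which gives the general case. For \eqref{eq:anti}, take $A=u_w(s)-u_{w'}(s)$.
\end{proof}

For instance, $u_w(s)=a(w)s$ with $\E a=0$ gives $a(w)z\in\Sz$.

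\begin{lemma}\label{lem:overlap}
If $\mu$ has an almost everywhere positive density, then $\kappa:=\min_{|t|\le1}\int\min(\mu,\mu_t)$ is positive, and $c\le2\,\MMSE/\kappa$.
\end{lemma}

\begin{proof}
The overlap is positive and continuous in $t$. Let $d_1,d_2$ be independent draws of $d$ given $w$. Then
\[
2\,\E\{(g_w(z)-d)^2|w\}=\E_w\!\int\big[(g_w-d_1)^2\mu_{d_1}+(g_w-d_2)^2\mu_{d_2}\big]\ge\frac\kappa2\,\E_w(d_1-d_2)^2=\kappa v_w .
\]
Now average over $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solution}]
Let $\mathcal V$ be the closed span in (i). Since $\E e^{\ii\omega y}=\hat\mu(\omega)\E e^{\ii\omega x}$ and the last factor is entire, $\Omega$ is dense.

Let $\omega\in\Omega$ and $\E[a(w)e^{\ii\omega y}]=0$, so that also $\E[a(w)e^{\ii\omega x}]=0$. Take
\[
A=\frac{a(w)-a(w')}{\E e^{\ii\omega x}}\ e^{\ii\omega(s+b(w)+b(w'))}.
\]
As $s+b(w)+b(w')=y+x'$, we have $\E'A=a(w)e^{\ii\omega y}$. Lemma~\ref{lem:anti}, applied to the real part, gives $\mathcal V\subset\Sz$.

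A linear functional that vanishes on the kernel of another is a multiple of it. Hence $r\in L^2(p_{\y})$ is orthogonal to $\mathcal V$ if and only if
\begin{equation}\label{eq:orth}
\E\{re^{\ii\omega y}|w\}=\lambda(\omega)\E\{e^{\ii\omega y}|w\}\quad(\omega\in\Omega)\qquad\text{for some $\lambda$ with }\lambda(0)=0 .
\end{equation}
We show that such an $r$ is orthogonal to $\Sz$. Define the measures $q_w=\E\{r\one_{y\in\cdot}|w\}$ and $\pi_w=\mathbb P(x\in\cdot\,|w)$, with averages $q$ and $\pi$. Each $q_w$ has total mass zero. By \eqref{eq:orth}, $\hat q_w\hat\pi=\hat q\,\hat\pi_w$ almost surely on a countable dense set of frequencies. By continuity, $q_w*\pi=q*\pi_w$ almost surely.

Let $f$ be clipped and satisfy the constraints, and put $\Phi(t)=\E[r\,f(w,y+t)]$. The function $F$ in \eqref{eq:F} is constant, so
\[
\int\Phi(t+u)\,\pi(du)=\E\int f(w,t+u)\,(q*\pi_w)(du)=\int F(t+u)\,q(du)=0 .
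\]
Clipping and $\E\{r|w\}=0$ give $|\Phi(t)|\le2\sup|f|\;\E[|r|\one_{|y|\ge|t|-B}]$. Thus $\Phi$ is integrable, since $\E|ry|<\infty$. It is also continuous, and $\hat\pi\ne0$ almost everywhere, so $\Phi=0$. In particular $\E[rf]=0$. This proves (i).

Part (ii) follows, since $\fz$ is the unique $f\in\Sz$ with $y-f\perp\Sz$.

For (iii), note that $\fcv\in\Sz$, so the inequality is strict unless $\fz=\fcv$. Equality of the estimators holds exactly when $r=z$ satisfies \eqref{eq:orth}. With $\psi_w(\omega)=\E\{e^{\ii\omega z}|w\}$, this reads $\psi_w'=\ii\lambda\psi_w$ on $\Omega$. If $d$ is independent of $w$, then $\psi_w$ does not depend on $w$ and does not vanish on $\Omega$, so the condition holds.

Conversely, suppose the condition holds. Averaging \eqref{eq:orth} shows that $\lambda$ is continuous near zero. The differential equation and $\psi_w(0)=1$ then determine $\psi_w$ near zero. So the entire function $\E\{e^{\ii\omega d}|w\}$, which equals $\psi_w/\hat\mu$ there, does not depend on $w$.
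\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:series}]
\emph{Step 1: an exact identity.} Let $Ph=\E\{h(\epsilon)|w,y\}$, so that $\|Ph\|_2^2=\langle h,(I-M)h\rangle$. Put
\[
h_k=\sum_{j=0}^{k-1}M^j\iota,\qquad f_k=y-Ph_k .
\]
Then $(I-M)h_k=\iota-M^k\iota$. Since $M1=0$, we also have $\E h_k(\epsilon)=0$. For $f\in\Sz$, Proposition~\ref{prop:unbiased} gives
\[
\E[(y-f)Ph_k]=\E[(y-f)h_k(\epsilon)]=\langle\iota,h_k\rangle .
\]
Therefore
\[
\|f-f_k\|_2^2=\|y-f\|_2^2-2\langle\iota,h_k\rangle+\langle h_k,\iota-M^k\iota\rangle=\MSE(f)+\sigma^2-\sum_{j=0}^{2k-1}a_j .
\]
As $a_0=\sigma^2$, minimizing over $\Sz$ yields
\begin{equation}\label{eq:identity}
\MSE(\fz)=\sum_{j=1}^{2k-1}a_j+\operatorname{dist}(f_k,\Sz)^2 .
\end{equation}
This proves the lower bounds. From now on $\mu$ is smooth and $k$ is fixed.

\emph{Step 2: notation.} Let a smooth function $u$ and a number $\alpha\ge0$ depend on the image distribution, on $w$, and possibly on a parameter in $[-1,1]$. Write $u=\cO(\alpha)$ if for each $l\ge0$ there is an $N$, depending on none of these, such that $|u^{(l)}|\le\alpha NW_N$ on $\mathbb R$.

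We have $W_N^2\le W_{2N}$, and $W_N(e+t)\le W_{N+1}(e)$ for $|t|\le1$. The notation is therefore compatible with sums, products, derivatives, shifts by at most one, and averages. Since $\E d'=0$ and $|d'|\le1$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
u''=\cO(\alpha)\quad\Longrightarrow\quad(I-K)u=\cO(\alpha c).
\end{equation}

\emph{Step 3: each application of $M$ gains a factor $c$.} Let $\xi_t(e)=\mu(e-t)/\mu(e)$ for $|t|\le1$. It lies between $1/W_1(e)$ and $W_1(e)$. Its derivatives in $t$ and $e$ are $\xi_t$ times polynomials in derivatives of $\log\mu$. Hence $\xi_t$, its derivatives in $t$, and $1/\E_w\xi_d$ are all $\cO(1)$.

By Bayes' rule, $Ph=(P_wh)(z)$, where
\[
(P_wh-h)(e)=\frac{\E_wQ(d,e)}{\E_w\xi_d(e)},\qquad Q(t,e)=\big(h(e-t)-h(e)\big)\xi_t(e).
\]
Suppose that $h'=\cO(\alpha)$. Then $Q(0,\cdot)=0$ and $\partial_t^2Q(t,\cdot)=\cO(\alpha)$. Since $\E_wd=0$, Taylor's formula in $t$ gives $P_wh-h=\cO(\alpha v_w)$. Together with \eqref{eq:taylor}, this shows that
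\[
Mh=(I-K)h-\E\big[(P_wh-h)(\cdot+d)\big]=\cO(\alpha c).
\]
Starting from $\iota'=1$, induction gives $M^j\iota=\cO(c^j)$ for each fixed $j\ge1$. In particular, $a_j\le C_{\mu,j}c^j$.

\emph{Step 4: approximating $f_k$ inside $\Sz$.} Write $f_k=b(w)+u_w(z)$, where $u_w=\iota-P_wh_k$. By Step 3 and $c\le1$, we have $u_w=\cO(1)$. In the notation of \eqref{eq:anti},
\[
\bar u=\iota-(I-M)h_k=M^k\iota=\cO(c^k).
\]
Let $R=\sum_{j=0}^{k-1}(I-K)^j$. This operator commutes with shifts and averages, and $KR=I-(I-K)^k$. The functions $Ru_w$ are $\cO(1)$, so they satisfy the integrability condition of Lemma~\ref{lem:anti}. Applying \eqref{eq:anti} to them shows that
\[
f=b(w)+(KRu_w)(z)-(R\bar u)(z)\in\Sz .
\]
The difference $f_k-f$ is the function $(I-K)^ku_w+R\bar u$ evaluated at $z$. This function is $\cO(c^k)$ by \eqref{eq:taylor}. Since $W_N(z)^2\le W_{2N+1}(\epsilon)$ is integrable, we get $\operatorname{dist}(f_k,\Sz)^2\le C_{\mu,k}c^{2k}$.

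Inserting this and the bounds on $a_j$ for $k<j<2k$ into \eqref{eq:identity} bounds the remainder in \eqref{eq:series} by a constant times $c^{k+1}$. Lemma~\ref{lem:overlap} concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Let $\tilde g_w(e)=\E\{d\,|\,w,\ z+d_0=e\}$, which is bounded. By Lemma~\ref{lem:anti}, $f=b(w)+\E'A$ belongs to $\Sz$, where
\[
(1-\rho)A=\one_{w\notin\mathcal F}\one_{w'\in\mathcal F}\,\tilde g_w(s)-\one_{w\in\mathcal F}\one_{w'\notin\mathcal F}\,\tilde g_{w'}(s).
\]
For $w\notin\mathcal F$, we have $f-x=\E'\{\tilde g_w(s)-d\,|\,w'\in\mathcal F\}$. By Jensen's inequality, these contexts contribute at most $m_1$ to the error.

For $w\in\mathcal F$, we use $\E\{d'|w'\}=0$ to write
\[
f-x=-d-Z,\qquad Z=\frac1{1-\rho}\,\E'\big[\one_{w'\notin\mathcal F}\,(\tilde g_{w'}(s)-d')\big].
\]
By the Cauchy--Schwarz inequality,
\[
\E[\one_{w\in\mathcal F}Z^2]\le\frac{\rho}{(1-\rho)^2}\,\E\big[\one_{w\in\mathcal F}\one_{w'\notin\mathcal F}(\tilde g_{w'}(s)-d')^2\big]=\frac{\rho\,m_1}{1-\rho}.
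\]
The triangle inequality and Proposition~\ref{prop:unbiased} give the result.
\end{proof}

\section{Minimax Bounds}\label{app:minimax}
This appendix proves Theorem~\ref{thm:minimax}. For a centered law $\pi$, let
\[
G(\pi)=\big\|\E\{d\,|\,d+\epsilon\}\big\|_2^2,\qquad d\sim\pi\text{ independent of }\epsilon .
\]
Write $G_w=\E\{g_w(z)^2|w\}$ for its value at the conditional law of $d$ given $w$. The conditional MMSE is then $v_w-G_w$.

\paragraph{Lower bounds}
Let $\pi\in\mathcal P_m$, and choose $x_0$ such that $x_0+\operatorname{supp}\pi\subset[0,1]$. Consider two models in $\mathcal M(\mu,m)$. In the first, the pixels are iid copies of $x_0+d$ with $d\sim\pi$, and the noise law is $\mu$. In the second, all pixels equal $x_0$, and the noise law is $\mu*\pi$. Both have the same $p_{\y}$, and their MMSE denoisers are at squared distance $G(\pi)$. Any denoiser is at least half that distance from one of them, so
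\begin{equation}\label{eq:twomodels}
\Delta^\star(m)\ge\tfrac14\sup_{\pi\in\mathcal P_m}G(\pi).
\end{equation}
If $\pi$ is the centered law of $t$ times a Bernoulli$(\rho)$ variable, Bayes' rule gives
\begin{equation}\label{eq:twopoint}
G(\pi)=t^2\rho^2(1-\rho)^2\int\frac{(\mu_t-\mu)^2}{\rho\mu_t+(1-\rho)\mu},
\end{equation}
with densities taken with respect to any dominating measure.

\emph{Part (i).} Let a fraction $\rho$ of the pixels be iid uniform on $\{0,1\}$, and let the others be zero, with $m\le\rho\le4m$. Under the noise $\mu$ we have $\MMSE\le\rho/4\le m$. The excess error of cross-validation is $\rho$ times the value of \eqref{eq:twopoint} for $t=1$ and weight $\frac12$, which is a positive constant.

\emph{Part (ii).} Suppose that $\mu_t\ll\mu$ for all $|t|\le1$. Then all translates of $\mu$ are equivalent. Since $\int\mu_t(U)\,dt$ is the Lebesgue measure of $U$, the law $\mu$ is equivalent to Lebesgue measure. So if $\mu$ has no almost everywhere positive density, there are $0<|t|\le1$ and a set $U$ with $\mu(U)=0<\mu_t(U)$. Taking $\rho=m$ in \eqref{eq:twopoint} and integrating over $U$ gives $G(\pi)\ge t^2m(1-m)^2\mu_t(U)$.

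\emph{Part (iii).} Take $\pi$ uniform on $\{\pm\sqrt m\}$. Comparison with the best linear estimator gives $G(\pi)\ge m^2/(\sigma^2+m)$.

\emph{Part (iv).} The function $H$ is even, continuous and subadditive. Put $\bar H=\sup_{|t|\le\sqrt m}H(t)$. Every number in $[0,\sqrt m]$ is a difference of two numbers in $[\sqrt m,2\sqrt m]$, so some $t$ in the latter interval has $H(t)\ge\bar H/2$. With this $t$ and $\rho=\frac12$, we have $\pi\in\mathcal P_m$, and \eqref{eq:twopoint} gives $G(\pi)\ge t^2H(t)^2/8\ge m\bar H^2/32$.

Finally, for Gaussian $\mu$, take $t=1$ and $\rho=m$. Fatou's lemma gives $\liminf G(\pi)/m^2\ge e^{1/\sigma^2}-1$, as claimed in the section on limitations.

\paragraph{Upper bound in (ii)}
Let $\mu$ have an almost everywhere positive density. Let $\tau(v)$ and $\gamma(v)$ be the suprema of $\E\|\mu_d-\mu\|_1$ and of $G(\pi)/\E d^2$, respectively, over nondegenerate $d\sim\pi\in\mathcal P_v$. Continuity of translations in $L^1$ and Chebyshev's inequality give $\tau(v)\to0$ as $v\to0$.

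We claim that $\gamma(v)\to0$ as well. Let $p=\E\mu_d$, let $g$ be the posterior mean of $d$, and fix $N\ge1$. As $\E d=0$,
\[
gp=\E\big[d\,(\min(\mu_d,Np)-p)\big]+\E\big[d\,(\mu_d-Np)_+\big]=:T_1+T_2 .
\]
The quantity $|\min(\mu_d,Np)-p|$ is at most $Np$ and at most $|\mu_d-p|$. By Cauchy--Schwarz,
\[
\int T_1^2/p\le N\,\E d^2\ \E\|\mu_d-p\|_1\le2N\tau(v)\,\E d^2 .
\]
Let $U_t=\{\mu_t>Np\}$. Again by Cauchy--Schwarz, $T_2^2\le p\,\E[d^2\mu_d\one_{U_d}]$, so
\[
\int T_2^2/p\le\E d^2\ \sup_{|t|\le1}\mu_t(U_t).
\]
We have $\int_{U_t}p\le1/N$, and hence $\mu(U_t)\le1/N+\tau(v)$. The family $\{\mu_t:|t|\le1\}$ is compact in $L^1$, and each member is absolutely continuous with respect to $\mu$. It is therefore uniformly absolutely continuous with respect to $\mu$. Since $G(\pi)=\int(T_1+T_2)^2/p$, letting $v\to0$ and then $N\to\infty$ proves the claim.

Now take any model in $\mathcal M(\mu,m)$. Convolving $\mu$ with another law can only increase $\kappa$ and decrease $\tau$ and $\gamma$, so we may use their values for $\mu$. In particular, $c\le2m/\kappa$.

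Fix $v_0>0$, and apply Proposition~\ref{prop:flat} with $\mathcal F=\{v_w\le v_0\}$. Then $\rho\le c/v_0$ and $\E d_0^2\le c$. Split $\MMSE=m_{\mathcal F}+m_{\mathcal F^c}$ according to the context. We have
\[
c_0=m_{\mathcal F}+\E[\one_{w\in\mathcal F}G_w]\le m_{\mathcal F}+\gamma(v_0)c .
\]
To bound $m_1$, estimate $d$ by $g_w(z+d_0)$. The squared error is at most one, and adding $d_0$ changes the noise law by at most $\tau(c)$ in $L^1$. So $m_1\le m_{\mathcal F^c}+\rho\,\tau(c)$. Since also $c_0,m_1\le c$, we obtain
\[
\MSE(\fz)-\MMSE\le c\Big(\gamma(v_0)+\frac{\tau(c)}{v_0}+2\sqrt{\frac\rho{1-\rho}}+\frac\rho{1-\rho}\Big).
\]
Thus $\limsup\Delta^{\textup{ZEI}}(m)/m\le2\gamma(v_0)/\kappa$. Letting $v_0\to0$ completes the proof of (ii).

\paragraph{Upper bounds in (iii) and (iv)}
Take a model in $\mathcal M(\mu,m)$, with noise law $\nu=\mu*\pi$, so that $p_w=\E_w\nu_d$. Define $L_\nu$ and $\chi_\nu$ like $L$ and $\chi$, with $\nu$ in place of $\mu$ and with the smaller window $[e-2,e+2]$. We have $L_\nu(e)\le L(e-u)$ for every $u\in\operatorname{supp}\pi$. By Cauchy--Schwarz,
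\[
\frac{(\nu(e+t)-\nu(e))^2}{\nu(e)}\le\int\frac{(\mu(e-u+t)-\mu(e-u))^2}{\mu(e-u)}\,\pi(du).
\]
Hence $\chi_\nu\le\chi$.

We need two estimates on $g_w$. First, $g_w(e)p_w(e)=\E_w[d\,(\nu(e-d)-\nu(e))]$ and $p_w\ge\nu/L_\nu$. Cauchy--Schwarz gives
\begin{equation}\label{eq:gain}
G_w=\int g_w^2\,p_w\le v_w\,\E_w\chi(-d).
\end{equation}
Second, for $|t|\le1$,
\[
g_w(e+t)-g_w(e)=\frac{\E_w\big[(d-g_w(e))\,(\nu(e+t-d)-\nu(e-d))\big]}{p_w(e+t)} .
\]
Let $S$ be the supremum of $\nu(e-d)$ over the conditional support of $d$. Since $g_w(e)$ is the posterior mean,
\[
\E_w[(d-g_w(e))^2\nu(e-d)]\le\E_w[d^2\nu(e-d)]\le v_wS .
\]
Moreover, $p_w(e)\le S$, and $S/p_w(e+t)\le L_\nu(e-d)$ for every $d$ in that support. By Cauchy--Schwarz,
\[
\big(g_w(e+t)-g_w(e)\big)^2p_w(e)\le v_w\,\E_w\Big[L_\nu(e-d)^2\,\frac{(\nu(e+t-d)-\nu(e-d))^2}{\nu(e-d)}\Big].
\]
Integrating over $e$ yields
\begin{equation}\label{eq:shift}
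\int\big(g_w(e+t)-g_w(e)\big)^2p_w(e)\,de\le v_w\,\chi(t).
\end{equation}

By \eqref{eq:anti}, the denoiser $f=b(w)+\E'[g_w(s)-g_{w'}(s)]$ belongs to $\Sz$. Decompose
\begin{align*}
f-f^*={}&\E'\big[g_w(\epsilon+d+d')-g_w(\epsilon+d)\big]\\
&-\E'\big[g_{w'}(\epsilon+d'+d)-g_{w'}(\epsilon+d')\big]-\E'g_{w'}(\epsilon+d').
\end{align*}
By Jensen's inequality and \eqref{eq:shift}, each of the first two terms has squared norm at most $c\,\E\chi(d)$. By Minkowski's inequality and \eqref{eq:gain}, the third has norm at most $\E\sqrt{G_w}\le(c\,\E\chi(-d))^{1/2}$. Therefore
\begin{equation}\label{eq:master}
\MSE(\fz)-\MMSE\le9\,c\ \E\max\{\chi(d),\chi(-d)\},\qquad c\le2m/\kappa .
\end{equation}

In case (iii), the right-hand side is at most $9Cc^2\le36Cm^2/\kappa^2$.

In case (iv), let $\Lambda=\sup L$. Then $\chi(t)\le4\Lambda^3H(t)^2$ for $|t|\le1$, and subadditivity gives $H(d)\le(1+|d|/\sqrt m)\bar H$. Hence \eqref{eq:master} is at most
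\[
\frac{72\Lambda^3}{\kappa}\Big(1+\sqrt{2/\kappa}\Big)^2\,m\bar H^2 .
\]
This matches the lower bound and completes the proof of Theorem~\ref{thm:minimax}. \qed

\end{document}
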